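# Exact Conditions for Uniform Global Convergence of Smooth Inertial Navigation Observers on Convex Flight Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the almost global convergence of an aided inertial navigation observer can be improved to uniform global convergence, with an attitude estimate that stays on $\mathrm{SO}(3)$ and never jumps. We use the eight sensor types and the Linear Time-Varying (LTV) model of Benahmed, Hamel and Berkane, with exact measurements and uniformly observable motions. Position, velocity and acceleration lie in a compact convex envelope, the attitude is arbitrary, and the estimate may depend directly on the current readings. We prove a dichotomy, decided by a homotopy condition on the readings. Either a smooth static stage placed after their Kalman filter gives uniform global exponential convergence, or every continuous estimator, of any order, has a worst-case attitude error of $180^\circ$ at every time. For product envelopes that allow zero velocity, and for a class of suites that includes all those with a zero-lever-arm GPS antenna, the condition reduces to a sign test on triples of quaternions. Testing pairs is not enough. For GPS with one landmark, the test gives a sharp acceleration threshold.

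## I. Introduction

An Inertial Navigation System (INS) computes the position, velocity and attitude of a vehicle from gyroscope and accelerometer signals. Integration cannot correct a wrong initial state, so aiding sensors such as GPS receivers, cameras and magnetometers are added. An observer that fuses these data should deliver a rotation matrix at every instant, vary continuously, and settle within a time that does not depend on the unknown attitude.

These requirements are usually regarded as incompatible, because no continuous vector field on $\mathrm{SO}(3)$ has a globally asymptotically stable equilibrium [2]. Smooth geometric observers therefore aim at almost global stability, from the complementary filter [3] to recent designs for position, Pitot and scalar measurements [4]–[6]. Hybrid observers obtain global convergence by allowing jumps [7]. Observers in an ambient linear space obtain it by leaving $\mathrm{SO}(3)$ [8]–[10], and projecting their estimate onto the nearest rotation is discontinuous. The familiar exception occurs when the current measurements already determine the attitude, as in the TRIAD method [11].

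Recently, Benahmed, Hamel and Berkane [1] treated eight sensor types with one Kalman filter on $\mathbb R^{15}$, followed by a complementary filter on $\mathrm{SO}(3)$. They obtain almost global stability under uniform observability, and describe this as the best that a smooth attitude observer can achieve. That is correct when the attitude estimate is an observer state with a preset initial value. It leaves open what is possible when the reconstruction stage also sees the current readings.

We answer this question for bias-free, noise-free sensors on compact convex envelopes. Theorem 1 gives a necessary and sufficient condition for every suite of [1]. Its positive half keeps their Kalman filter and their observability hypothesis. Its negative half covers all continuous estimators, including time-varying and infinite-dimensional ones. Theorem 2, the central result, reduces the condition to a test on three attitudes at a time, under a structural assumption on the envelope and the position sensors. For the GPS–landmark benchmark of [1], with zero lever arm, Theorem 3 gives the exact acceleration below which a smooth global observer exists. Such an observer exists there even though the readings do not determine the attitude.

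Several ingredients have appeared elsewhere. Arguments with non-contractible loops yield $180^\circ$ errors for static rotation regression [12]. The triple product in our test is Bargmann's invariant [13], and one half of Theorem 2 uses the quaternion average of [14]. The other half uses the Rodrigues relation between a vector and its rotated image, which also underlies [15]. To our knowledge, the characterization of dynamic observers, its reduction to triples, and the resulting thresholds are new.

## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $e_1,e_2,e_3$ are the coordinate vectors, and $\mathbf 1=e_1+e_2+e_3$. We write $[a]_\times b=a\times b$ and, for a unit vector $n$, $\mathcal R(\varphi,n)=\exp(\varphi[n]_\times)$. Thus
$$\mathcal R(\varphi,n)-\mathcal R(-\varphi,n)=2\sin\varphi\,[n]_\times.\tag{1}$$
The rotation angle of $R_1R_2^\top$ is $\theta(R_1,R_2)\in[0,\pi]$. The logarithm is smooth on rotations of angle less than $\pi$. Hence two continuous maps into $\mathrm{SO}(3)$ that are nowhere at angle $\pi$ are homotopic. The nearest-rotation map, denoted $\mathrm{proj}$, is smooth near $\mathrm{SO}(3)$.

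Unit quaternions $q_j$ of rotations $R_j$ satisfy $|q_1^\top q_2|=\cos(\theta(R_1,R_2)/2)$. The product
$$\Delta(R_1,R_2,R_3)=(q_1^\top q_2)(q_2^\top q_3)(q_3^\top q_1)$$
does not depend on their signs. A loop in $\mathrm{SO}(3)$ is *odd* if its quaternion lift joins $q$ to $-q$. The odd loops form the only non-contractible class, and a full turn about a fixed axis is odd.

For non-collinear $a,b$, let $\mathcal T(a,b)$ be the rotation whose columns are the normalizations of $a$, $a\times b$ and $a\times(a\times b)$. It satisfies $\mathcal T(Ra,Rb)=R\,\mathcal T(a,b)$.

## III. Problem Formulation

The inertial position $p$, inertial velocity $v$ and attitude $R$ obey
$$\dot p=v,\qquad \dot v=u:=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times,$$
where $g=\|g\|e_3\ne0$ is gravity, and $\omega$ and $a^{\mathcal B}$ are measured. A *suite* is a finite list of measurements $m_i$ of the following types, taken from [1]. The vectors $r_i,\ell_i,d_i,b_i,c_i$ are known constants.

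| Type | Sensor | $m_i$ |
|---|---|---|
| (i) | Vector | $R^\top r_i$ |
| (ii) | Landmark | $R^\top(\ell_i-p)$ |
| (iii) | Bearing | $R^\top(\ell_i-p)/\lVert\ell_i-p\rVert$ |
| (iv) | Body velocity | $R^\top v$ |
| (v) | Pitot tube | $d_i^\top R^\top v$ |
| (vi) | GPS antenna with lever arm $b_i$ | $p+Rb_i$ |
| (vii) | GPS velocity | $v$ |
| (viii) | Scalar attitude | $c_i^\top R^\top r_i$ |

The *envelope* is a compact convex set $\mathcal K\subset\mathbb R^9$ of values of $w=(p,v,u)$, on which $p\ne\ell_i$ for each bearing. A *state* is a point $s=(w,R)$ of $\mathcal S=\mathcal K\times\mathrm{SO}(3)$. Its *reading* includes the accelerometer:
$$m=h(s):=(a^{\mathcal B},m_1,m_2,\dots)\in\mathbb R^k,\qquad a^{\mathcal B}=R^\top(u-g).$$
The set of readings $\mathcal Y=h(\mathcal S)$ is compact.

A *motion* is a pair $(p,R)$ on $[0,\infty)$, with $p\in C^2$, $R\in C^1$, $w(t)\in\mathcal K$ and bounded $\omega$. Its *rotated copies* are the motions $(p,GR)$ with constant $G\in\mathrm{SO}(3)$. They have the same path and the same gyroscope signal.

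**Definition 1 (Continuous estimator).** An estimator assigns a curve $\hat R(\cdot)$ in $\mathrm{SO}(3)$ to the data $(\omega(\cdot),m(\cdot))$ of each motion. It is *continuous* if:

- **(C1)** $\hat R(0)=f_0(\omega(0),m(0))$ for a continuous map $f_0:\mathbb R^3\times\mathcal Y\to\mathrm{SO}(3)$;
- **(C2)** $\hat R(t)$ is jointly continuous in $t$ and the data, the latter in the topology of uniform convergence on compact intervals. □

Condition (C1) says that the estimator may be switched on anywhere in the envelope. The definition covers every forward complete observer
$$\dot\xi=F(t,\xi,\omega,m),\qquad \hat R=H(t,\xi,\omega,m),\qquad \xi(0)=\xi_0(\omega(0),m(0)),$$
on any manifold, where $F,H,\xi_0$ are continuous for $m\in\mathcal Y$ and $F$ is locally Lipschitz in $\xi$. Our objective is to decide when such an estimator can converge uniformly over uniformly observable motions.

## IV. Main Results

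We first characterize the suites and envelopes for which the reconstruction stage of [1] can be replaced by a globally convergent one. We then turn this characterization into an algebraic test.

### A. Observer Architecture on $\mathbb R^{15}$ and a Matching Lower Bound

As shown in [1], the vector $x=(R^\top p,R^\top v,\mathrm{vec}(R^\top))$ satisfies
$$\dot x=A(t)x+Ba^{\mathcal B},\qquad y=C(t)x.$$
Here $B$ is constant, $A$ is an affine function of $\omega$, and $C$ and $y$ are continuous functions of $m$. Let $\phi$ be the transition matrix of $A$. The class $\mathcal M(\delta,\mu,\bar\omega)$ consists of the motions with $\|\omega\|\le\bar\omega$ and
$$W(t,t+\delta):=\frac1\delta\int_t^{t+\delta}\phi(\tau,t)^\top C(\tau)^\top C(\tau)\phi(\tau,t)\,d\tau\ \ge\ \mu I_{15},\qquad t\ge0,$$
where $\delta,\mu>0$. **We assume throughout that at least one such class is nonempty.** An estimator is *uniformly convergent* if $\theta(R(t),\hat R(t))\to0$ uniformly on each class.

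We retain the Kalman filter of [1]:
$$\dot{\hat x}=A\hat x+Ba^{\mathcal B}+PC^\top Q(y-C\hat x),\qquad \dot P=AP+PA^\top-PC^\top QCP+M,\tag{2}$$
with fixed positive definite $Q$, $M$ and $P(0)$. We use the classical stability theorem for this filter [16], [17]. If $A$ and $C$ are continuous and bounded and $W(t,t+\delta)\ge\mu I$ for all $t$, then $\tilde x=x-\hat x$ satisfies
$$\|\tilde x(t)\|\le c_0e^{-\lambda(t-t_0)}\|\tilde x(t_0)\|,\qquad t\ge t_0\ge0.\tag{3}$$
The constants $c_0,\lambda>0$ depend only on $\delta$, $\mu$, the bounds on $A$ and $C$, and the tuning. They are therefore uniform on each class.

Write $\hat x=(\hat p^{\mathcal B},\hat v^{\mathcal B},\mathrm{vec}(\hat X^\top))$, so that $\hat X$ is an unconstrained estimate of $R$. We replace the complementary filter by a static stage
$$\hat R=\Psi(\hat x,m),\qquad \hat p=\hat R\hat p^{\mathcal B},\qquad \hat v=\hat R\hat v^{\mathcal B}.\tag{4}$$

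**Definition 2 (Coarse alignment).** A *coarse alignment* is a continuous map $f:\mathcal Y\to\mathrm{SO}(3)$ whose error map
$$\gamma:\mathcal S\to\mathrm{SO}(3),\qquad \gamma(w,R)=R\,f(h(w,R))^\top,$$
is homotopic to a constant. □

No accuracy is required of $f$. The next lemma ensures that our lower bounds are not caused by a loss of observability.

**Lemma 1.** There is a motion whose rotated copies all belong to one class $\mathcal M(\delta,\mu,\bar\omega)$. □

**Proof:** See Appendix A. ■

**Theorem 1.** Consider any suite and any envelope as above.

**(a)** Suppose that a coarse alignment exists. Then there are an open set $\mathcal N\supset\mathcal Y$ and a smooth map $\Psi:\mathbb R^{15}\times\mathcal N\to\mathrm{SO}(3)$ with the following property. For each class there are $c,\lambda>0$ such that, for every motion in it and every $\hat x(0)\in\mathbb R^{15}$, the observer (2), (4) satisfies
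$$\|\hat p(t)-p(t)\|+\|\hat v(t)-v(t)\|+\|\hat R(t)-R(t)\|\le ce^{-\lambda(t-t_0)}\|\tilde x(t_0)\|,\qquad t\ge t_0\ge0.\tag{5}$$
Moreover, $\Psi=\mathrm{proj}(\hat X)$ near the set $\mathcal G=\{(x(s),h(s)):s\in\mathcal S\}$.

**(b)** Suppose that no coarse alignment exists. Then for every continuous estimator, every motion and every $T\ge0$, the attitude error at time $T$ equals $\pi$ on some rotated copy of that motion.

Hence a uniformly convergent continuous estimator exists if and only if a coarse alignment exists. □

**Proof:** (a) Approximate the coarse alignment uniformly on $\mathcal Y$ by a polynomial matrix and apply $\mathrm{proj}$. A close enough approximation does not change the homotopy class. We may thus assume that $f$ is smooth on an open set $\mathcal N\supset\mathcal Y$.

The vector $x$ determines $p,v,R$, and $a^{\mathcal B}$ then determines $u$. Hence $s\mapsto(x(s),h(s))$ is a homeomorphism onto the compact set $\mathcal G$, and we regard $\gamma$ as a map on $\mathcal G$.

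By Borsuk's homotopy extension theorem [18], a null-homotopic map from a closed subset of a metric space into a compact manifold extends continuously to the whole space. Extend $\gamma$ to $\mathbb R^{15+k}$. Smoothing this extension and applying $\mathrm{proj}$ gives a smooth map $\Gamma_0:\mathbb R^{15+k}\to\mathrm{SO}(3)$ with $\theta(\Gamma_0,\gamma)<\pi$ on $\mathcal G$.

The map $\Gamma_1(\hat x,m)=\mathrm{proj}(\hat X)f(m)^\top$ equals $\gamma$ on $\mathcal G$. So there is an open set $\mathcal O\supset\mathcal G$ on which $\Gamma_1$ is smooth and $\theta(\Gamma_1,\Gamma_0)<\pi$. Choose a smooth function $\chi$, compactly supported in $\mathcal O$ and equal to $1$ near $\mathcal G$. Set
$$\Psi=\exp\!\big(\chi\log(\Gamma_1\Gamma_0^\top)\big)\,\Gamma_0\,f(m),$$
where the exponential factor is $I_3$ outside $\mathcal O$. This map is smooth and equals $\mathrm{proj}(\hat X)$ near $\mathcal G$.

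By compactness, there is $\varepsilon>0$ such that $\|\tilde x\|\le\varepsilon$ implies $\hat R=\mathrm{proj}(\hat X)$. In that case $\|\hat R-R\|\le2\|\hat X-R\|\le2\|\tilde x\|$. Otherwise, $\|\hat R-R\|\le2\sqrt2\le(2\sqrt2/\varepsilon)\|\tilde x\|$. Also,
$$\|\hat p-p\|\le\|\tilde x\|+\|\hat R-R\|\,\|p\|,$$
and likewise for $v$. Since $\mathcal K$ is bounded, (5) follows from (3).

(b) Let $\hat R_G$ be the estimate on the copy $(p,GR)$. By (C2), the error
$$\gamma_t(G)=GR(t)\hat R_G(t)^\top$$
is continuous in $(t,G)$. Suppose that its angle at time $T$ is less than $\pi$ for all $G$. Then $\gamma_T$ is null-homotopic, and so is $\gamma_0$.

Put $f=f_0(\omega(0),\cdot)$. Its error map satisfies $\gamma(w(0),GR(0))=\gamma_0(G)$, so $\gamma$ is null-homotopic on $\{w(0)\}\times\mathrm{SO}(3)$. Since $\mathcal K$ is convex, $\mathcal S$ deformation retracts onto this set. Thus $f$ is a coarse alignment, a contradiction.

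For the last assertion, fix $\hat x(0)$ in (a). Then $\tilde x(0)$ is bounded over all motions, so the observer is uniformly convergent. In case (b), use the motion of Lemma 1. ■

Once the filter has settled, the stage in (a) returns the rotation nearest to $\hat X$. The direct use of the readings is confined to the transient.

**Remark 1.** The proof shows that the initial map of a uniformly convergent continuous estimator must itself be a coarse alignment. A map that extends continuously to all of $\mathbb R^k$, such as a constant, is never one, because its error map is homotopic to $(w,R)\mapsto R$. This recovers the usual obstruction. It also shows that $\mathcal N$ cannot be all of $\mathbb R^k$: like TRIAD, the observer must be singular at some readings outside $\mathcal Y$. □

### B. A Structural Three-Point Test

Definition 2 concerns the homotopy of a high-dimensional set. For a large part of the sensor catalog, it reduces to one inequality.

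**Assumption 1.** The envelope is a product $\mathcal K=\mathcal P\times\mathcal V\times\mathcal A$ with $0\in\mathcal V$. The sensors of types (ii), (iii) and (vi) satisfy one of the following:

- **(P1)** they include an antenna with zero lever arm;
- **(P2)** they are all antennas;
- **(P3)** they are all of type (ii);
- **(P4)** they consist of a single bearing.

Sensors of the other five types are unrestricted. □

Under this assumption, two resting states with the same reading can be joined by a path along which the reading retraces its steps.

**Lemma 2.** Let Assumption 1 hold. Let $s_1,s_2$ have zero velocity and the same reading, with $R_1=\mathcal R(2\varphi_0,n)R_2$ and $0<\varphi_0\le\pi/2$. Then there is a path in $\mathcal S$ from $s_2$ to $s_1$ whose attitude turns about $n$ through the angle $2\varphi_0$, and whose reading is a contractible loop in $\mathcal Y$. □

**Proof:** See Appendix B. ■

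**Theorem 2.** Under Assumption 1, the following are equivalent.

1. A uniformly convergent continuous estimator exists.
2. Any three states with the same reading, not necessarily distinct, satisfy $\Delta(R_1,R_2,R_3)>0$.
3. There is a smooth map $f$ from a neighborhood of $\mathcal Y$ to $\mathrm{SO}(3)$ such that $\theta(R,f(h(w,R)))<\pi$ on $\mathcal S$.

If they fail, then for every continuous estimator, every motion and every $T\ge0$, there is a heading offset $\psi$ for which the error at time $T$ on the copy $(p,\mathcal R(\psi,e_3)R)$ equals $\pi$. The implications $2\Rightarrow3\Rightarrow1$ do not need Assumption 1. □

**Proof:** *$2\Rightarrow3$.* By compactness, there is $\eta>0$ such that $\Delta>0$ for any three states whose readings lie in a common ball of radius $\eta$. Choose finitely many states $s_j$, with quaternions $q_j$, such that the open $\eta$-balls centered at $h(s_j)$ cover $\mathcal Y$. Let $\mathcal N$ be their union. Let $\beta_j\ge0$ be smooth and positive exactly on the $j$-th ball, and put
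$$K(m)=\sum_j\beta_j(m)\,q_jq_j^\top,\qquad m\in\mathcal N.$$

Fix $m\in\mathcal N$ and any state $s$ with $\|h(s)-m\|<\eta$. Let $R$ and $q$ be its attitude and quaternion. Consider only the indices with $\beta_j(m)>0$. Since $(q^\top q_j)^2=\Delta(R,R_j,R_j)>0$, we can choose signs so that every $q^\top q_j$ is positive. Then $\Delta(R,R_i,R_j)>0$ gives $q_i^\top q_j>0$ for all $i,j$.

Write $K(m)=DD^\top$, where $D$ has columns $\sqrt{\beta_j(m)}\,q_j$. All entries of $D^\top D$ are positive. By Perron's theorem, its largest eigenvalue is simple and has an eigenvector $z$ with positive entries. The largest eigenvalue of $K(m)$ is therefore simple, with eigenvector $Dz$, and $q^\top Dz>0$.

Let $f(m)$ be the rotation represented by the normalized eigenvector. Simplicity of the eigenvalue makes $f$ well defined and smooth on $\mathcal N$. The inequality $q^\top Dz>0$ gives $\theta(R,f(m))<\pi$, in particular when $m=h(s)$.

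*$3\Rightarrow1$.* The error map of $f$ never has angle $\pi$, so $f$ is a coarse alignment. Apply Theorem 1.

*Failure of 2.* Take three states with a common reading and $\Delta\le0$. Set their velocities to zero. They remain in $\mathcal S$ and still share a reading. We construct a loop in $\mathcal S$ whose attitude is odd and whose reading is contractible.

If $\Delta=0$, then after relabeling $R_1=\mathcal R(\pi,n)R_2=\mathcal R(\pi,-n)R_2$. Apply Lemma 2 with $n$ and with $-n$. The first path, followed by the reverse of the second, makes a full turn and has a contractible reading.

If $\Delta<0$, all three pairwise angles lie in $(0,\pi)$. Join $s_1$ to $s_2$, $s_2$ to $s_3$, and $s_3$ to $s_1$ by Lemma 2. The reading of this loop is contractible. Choose signs with $q_1^\top q_2>0$ and $q_2^\top q_3>0$, so that $q_3^\top q_1<0$. A turn through less than $\pi$ lifts to a quaternion arc whose endpoints have positive inner product. The lift thus passes through $q_1,q_2,q_3$ and ends at $-q_1$, so the attitude loop is odd.

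Since $\mathcal K$ is convex, all loops in $\mathcal S$ with odd attitude are freely homotopic. Hence they all have contractible readings. This applies to
$$\psi\mapsto\big(w(0),\mathcal R(\psi,e_3)R(0)\big),\qquad \psi\in[0,2\pi].$$
Let $\hat R_\psi$ be the estimate on the corresponding copy. The loop $\psi\mapsto\hat R_\psi(0)$ is contractible by (C1), and then $\psi\mapsto\hat R_\psi(T)$ is contractible by (C2). The true loop $\psi\mapsto\mathcal R(\psi,e_3)R(T)$ is odd. The two loops are not homotopic, so they are at angle $\pi$ for some $\psi$. Applied to the motion of Lemma 1, this also shows that statement 1 fails. ■

Theorem 2 has a simple consequence. Under Assumption 1, if no continuous guess based on one reading has a worst-case error below $180^\circ$, then no amount of memory or excitation gives a continuous estimator that does. This is so even when the only unknown is a constant heading offset.

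When statement 3 holds, the reconstruction stage has a closed form. Choose $\kappa>0$ with $1+\operatorname{tr}(Rf(h(s))^\top)\ge\kappa$ on $\mathcal S$. Choose a smooth $\sigma:\mathbb R\to(0,\infty)$ that equals the identity on $[\kappa,\infty)$, and set
$$E=\hat Xf(m)^\top,\qquad S=\frac{E-E^\top}{\sigma(1+\operatorname{tr}E)},\qquad \hat R=(I_3+S)(I_3-S)^{-1}f(m).\tag{6}$$
Since $S$ is skew-symmetric, $\hat R$ is a rotation and is smooth in $(\hat X,m)$. If $\hat X=R$ and $E=\mathcal R(\vartheta,n)$, then $S=\tan(\vartheta/2)[n]_\times$ and $\hat R=R$. The map (6) is Lipschitz near the compact set $\mathcal G$ and bounded everywhere. Hence $\|\hat R-R\|\le L\|\tilde x\|$ for some $L$, and (5) holds for this stage too.

The test becomes more explicit in two situations.

**Lemma 3.** Let Assumption 1 hold.

**(a)** Suppose that all lever arms are zero and that there is no sensor of type (viii). The statements of Theorem 2 hold if and only if there is no $(p,u)\in\mathcal P\times\mathcal A$ at which $u-g$, all $r_i$ and all $\ell_i-p$ lie on one line through the origin.

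**(b)** Suppose that (P1) holds and that free fall is allowed, that is, $g\in\mathcal A$. The statements of Theorem 2 hold if and only if the aiding measurements $m_i$ alone determine $R$ at every state. □

**Proof:** See Appendix C. ■

## V. Application: Acceleration Thresholds for GPS and Single Landmark Navigation

We now turn to the configurations studied in [1]. They combine a GPS position $m_{gp}=p$, a landmark measurement $m_\ell=R^\top(\ell-p)$ with $\ell\notin\mathcal P$, and a magnetometer $R^\top r$ with $r\neq0$.

**Theorem 3.** Let $\mathcal K=\mathcal P\times\mathcal V\times\{\|u\|\le\alpha\}$, where $\alpha>0$, $\mathcal P$ has nonempty interior, and $0$ is interior to $\mathcal V$. Define $\alpha^\star$ as follows.

| Suite (zero lever arm) | $\alpha^\star$ |
|---|---|
| GPS | $0$ |
| GPS and landmark | $\min_{p\in\mathcal P}\lVert g\times(\ell-p)\rVert/\lVert\ell-p\rVert$ |
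| GPS and magnetometer | $\lVert g\times r\rVert/\lVert r\rVert$ |
| All three, $\mathcal P$ meets $\ell+\mathbb Rr$ | $\lVert g\times r\rVert/\lVert r\rVert$ |
| All three, $\mathcal P$ misses $\ell+\mathbb Rr$ | $\infty$ |

If $\alpha<\alpha^\star$, a smooth observer satisfies (5). If $\alpha\ge\alpha^\star$, there is a class $\mathcal M(\delta,\mu,\bar\omega)$ on which every continuous estimator has worst-case attitude error $\pi$ at every time. □

**Proof:** We first check that some class is nonempty. Take $R\equiv I_3$, and let $p(t)$ run around a small horizontal circle in $\mathcal P$ at a small constant speed. A solution of $\dot x=Ax$ has a constant matrix block $Z$ and a position block $\xi(t)$ with $\ddot\xi=Zg$. Its GPS output is $Zp(t)-\xi(t)$.

Suppose that this output vanishes over a period. Sinusoids and polynomials are linearly independent, so $Z$ annihilates the horizontal plane and $\xi$ is constant. Then $Zg=0$, so $Z=0$ and $\xi=0$. The Gramian over a period is therefore positive definite, and periodicity makes the bound uniform. Further sensors only increase it.

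Now apply Theorem 2 and Lemma 3(a). The vector $u-g$ ranges over the ball of radius $\alpha$ centered at $-g$. This ball meets the line spanned by a unit vector $n$ exactly when $\alpha\ge\|g\times n\|$. With GPS alone, $n$ is unrestricted. A landmark requires $n\parallel\ell-p$, and a magnetometer requires $n\parallel r$. This gives the table. ■

For GPS and one landmark, the threshold is the smallest acceleration that can align the apparent acceleration with the line of sight. Below it, one may take the TRIAD map
$$f(m)=\mathcal T(\ell-m_{gp},-g)\,\mathcal T(m_\ell,a^{\mathcal B})^\top.\tag{7}$$
Its error is $\mathcal T(\ell-p,u-g)\,\mathcal T(\ell-p,-g)^\top$, a rotation about the line of sight through at most $\arcsin(\alpha/\alpha^\star)<\pi/2$. Thus $\kappa=2$ is admissible, and (2), (6) and (7) form an explicit global observer. The approximation $Ra^{\mathcal B}\approx-g$ in (7) only selects a chart of $\mathrm{SO}(3)$ and leaves no residual error.

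**Remark 2.** For this suite, the readings fail to determine the attitude for every $\alpha>0$. Let $G$ be a small rotation about the line of sight. The states with $(u,R)=(0,R_0)$ and $(u,R)=(g-Gg,GR_0)$, at the same position and velocity, have the same reading. The observer therefore does not rest on an algebraic reconstruction of $R$. □

## VI. Illustrative Examples

The following examples are exact calculations. No simulation is used.

**Example 1 (The benchmark trajectory).** The simulations of [1] use $\ell=2e_1$, $\|g\|=9.81$ and
$$p(t)=\big(\cos5t,\ \tfrac14\sin10t,\ -\tfrac{\sqrt3}4\sin10t\big).$$
Let $\mathcal P$ be the bounding box of this path, and let $\mathcal V$ be a large ball. The horizontal distance to the landmark is at least $1$ and the vertical distance is at most $\sqrt3/4$. Both bounds are attained together, so
$$\alpha^\star=4\|g\|/\sqrt{19}\approx9.00\ \mathrm{m/s^2}.$$
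The peak acceleration lies between $50$ and $25\sqrt5\ \mathrm{m/s^2}$. Any ball $\{\|u\|\le\alpha\}$ that admits this motion thus rules out uniform convergence. If the path is flown three times more slowly, $\alpha=6.3$ suffices, and (2), (6), (7) converges exponentially from every initial state.

**Example 2 (Pairs do not suffice in Theorem 2).** Put $n_i=\mathbf 1-e_i$ and $a_j=2e_j-\mathbf 1$, so that $n_i^\top a_j=-2\delta_{ij}$. The suite consists of one type (ii) landmark at the origin and the six scalars $n_i^\top R^\top n_j$ with $i\ne j$. Take $\mathcal P=[\tfrac12,6]^3$, $0\in\mathcal V$ and $\mathcal A=\{\|u\|\le2\|g\|\}$. The common kernel of the six scalar measurements is
$$\mathcal L=\operatorname{span}\{a_1a_1^\top,\ a_2a_2^\top,\ a_3a_3^\top\}.$$

Hovering is uniformly observable. Indeed, a solution of $\dot x=Ax$ with zero output has zero position block, so $Zg=0$, and it has $Z\in\mathcal L$. The $a_j$ are independent and $a_j^\top g\ne0$, so $Z=0$.

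No two states at angle $\pi$ share a reading. Otherwise $R-R'\in\mathcal L$ would have rank two. Its left null vector, which is the axis of the half turn $RR'^\top$, would then be parallel to some $n_j$. The landmark gives $p=RR'^\top p'$, so $(p+p')/2$ would be parallel to $n_j$. This is impossible, because $n_j$ has a zero coordinate and all points of $\mathcal P$ have positive coordinates.

Now take the three states
$$R_j=\tfrac23a_ja_j^\top-I_3,\qquad p_j=\mathbf 1+4e_j,\qquad v_j=0,\qquad u_j=g.$$
At each of them the accelerometer reads $0$, the landmark sensor reads $3\cdot\mathbf 1$, and all six scalars read $-1$. Their quaternions are $(0,a_j/\sqrt3)$, so $\Delta=-1/27$. Thus every instantaneous ambiguity is smaller than $180^\circ$, yet every continuous estimator has worst-case error $180^\circ$ at all times.

**Example 3 (Several bearings without GPS).** Take bearings to $\ell_i=(i,1/i,0)$ for $i=2,3,4$. Let $\mathcal P$ be the segment with endpoints $\pm(1,1,0)$, and keep $\mathcal V$ and $\mathcal A$ from Example 2. From the two endpoints, the directions to $\ell_i$ are positive multiples of $(1,\mp1/i,0)$. They differ by a half turn about $e_1$. With $u=g$, this gives two states at angle $\pi$ with the same reading, so the three-point test fails.

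A coarse alignment nevertheless exists. The three bearings are never all collinear, so $\mathrm{SO}(3)$ acts freely on their possible readings. The quotient is a compact semialgebraic image of a segment, hence a finite graph. A principal $\mathrm{SO}(3)$-bundle over a graph is trivial. A trivialization gives a continuous function of the bearings with $f(R^\top m)=f(m)R$. Its error map depends only on $p\in\mathcal P$ and is therefore null-homotopic. The sensor restriction in Assumption 1 thus cannot simply be dropped, and such suites require Theorem 1.

## VII. Conclusion

For exact measurements on compact convex envelopes, we characterized when the almost global guarantee of [1] can be upgraded to uniform global exponential convergence without jumps. Whenever any continuous estimator converges uniformly, a smooth static stage after the same Kalman filter does so exponentially. Otherwise the worst-case attitude error never drops below $180^\circ$. Under Assumption 1, the two cases are separated by a three-point test, which gives sharp acceleration thresholds for the GPS-aided configurations.

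The lower bounds concern uniformity over the true motions. They are consistent with almost global convergence and with hybrid designs. A finite test for several bearings without GPS, and the effect of inertial sensor biases, remain open.

## Appendix

### A. Proof of Lemma 1

Let $(p,R)\in\mathcal M(\delta,\mu,\bar\omega)$. Its rotated copies have the same $A(t)$, and $C$ is a uniformly continuous function on $\mathcal S$. Hence there is an open neighborhood $\mathcal U$ of $I_3$ such that every copy with $G\in\mathcal U$ satisfies $W(t,t+\delta)\ge(\mu/2)I$ for all $t$.

By compactness, choose $G_0,\dots,G_{J-1}$ such that every $G\in\mathrm{SO}(3)$ has $GG_j\in\mathcal U$ for some $j$. Let $H(t)$ be a smooth curve in $\mathrm{SO}(3)$, of period $2J\delta$, equal to $G_j$ on $[2j\delta,(2j+1)\delta]$. The motion $(p,HR)$ has bounded angular velocity, so its matrix $A$ is bounded by some $b$.

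Fix $G$, and pick $j$ with $GG_j\in\mathcal U$. Every window $[t,t+\delta']$ with $\delta'=(2J+1)\delta$ contains an interval $[\tau,\tau+\delta]$ on which $GHR=GG_jR$. For the copy $(p,GHR)$ this yields
$$W(t,t+\delta')\ \ge\ \frac{\delta\mu}{2\delta'}\,\phi(\tau,t)^\top\phi(\tau,t)\ \ge\ \frac{\delta\mu}{2\delta'}\,e^{-2b\delta'}I.$$
The bound does not depend on $G$ or $t$. ■

### B. Proof of Lemma 2

Let $\bar R=\mathcal R(\varphi_0,n)R_2$ and $R^\pm=\mathcal R(\pm\varphi,n)\bar R$. Move $(\tau,\varphi)$ from $(0,0)$ to $(1,\varphi_0)$ along a path on which
$$\tau\cos\varphi\,\sin\varphi_0=\sin\varphi\,\cos\varphi_0.\tag{8}$$
If $\varphi_0<\pi/2$, take $\tau=\tan\varphi/\tan\varphi_0$. If $\varphi_0=\pi/2$, first raise $\varphi$ to $\pi/2$ with $\tau=0$, and then raise $\tau$ to $1$.

We construct continuous paths $s^\pm=(p^\pm,0,u^\pm,R^\pm)$ with $h(s^+)=h(s^-)$. They will start at a common state and end at $s_1$ and $s_2$, respectively. We use two facts. First, (1) gives
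$$R^+-R^-=\frac{\sin\varphi}{\sin\varphi_0}(R_1-R_2).\tag{9}$$
Second, for $\zeta_1,\zeta_2\in\mathbb R^3$, put $\bar\zeta=(\zeta_1+\zeta_2)/2$, $\tilde\zeta=(\zeta_1-\zeta_2)/2$ and $\zeta^\pm=\bar\zeta\pm\tau\tilde\zeta$. Then
$$R_1^\top\zeta_1=R_2^\top\zeta_2\quad\Longrightarrow\quad (R^+)^\top\zeta^+=(R^-)^\top\zeta^-.\tag{10}$$

To prove (10), use Rodrigues' formula to write
$$\tfrac12\bar R\big((R^+)^\top\zeta^+-(R^-)^\top\zeta^-\big)=\tau\cos\varphi\,\tilde\zeta+\tau(1-\cos\varphi)(n^\top\tilde\zeta)n-\sin\varphi\,(n\times\bar\zeta).$$
By hypothesis, the right side vanishes at $(1,\varphi_0)$. Its component along $n$ gives $n^\top\tilde\zeta=0$, and then $\cos\varphi_0\,\tilde\zeta=\sin\varphi_0\,(n\times\bar\zeta)$. Since $\sin\varphi_0\ne0$, (8) makes the right side vanish along the whole path.

Set $u^\pm=(u_1+u_2)/2\pm\tau(u_1-u_2)/2$. The accelerometer readings agree by (10) with $\zeta_j=u_j-g$. Readings of types (i) and (viii) are linear in $R$ and agree by (9). Those of types (iv), (v) and (vii) are zero. It remains to choose the positions.

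*Case (P1).* Here $p_1=p_2$, and we set $p^\pm=p_1$. At a fixed position, readings of types (ii), (iii) and (vi) are affine in $R$, so they agree by (9).

*Case (P2).* Set $p^\pm=(p_1+p_2)/2\pm(\sin\varphi/\sin\varphi_0)(p_1-p_2)/2$. By (9), the difference of the two readings of each antenna is a multiple of $p_1-p_2+(R_1-R_2)b_i=0$.

*Case (P3).* Set $p^\pm=(p_1+p_2)/2\pm\tau(p_1-p_2)/2$. Apply (10) with $\zeta_j=\ell_i-p_j$ for each landmark.

*Case (P4).* Let $\ell$ be the landmark, $\rho_j=\|\ell-p_j\|$ and $\zeta_j=(\ell-p_j)/\rho_j$. Set
$$p^\pm=\frac{(1\pm\tau)\rho_1^{-1}p_1+(1\mp\tau)\rho_2^{-1}p_2}{(1\pm\tau)\rho_1^{-1}+(1\mp\tau)\rho_2^{-1}}.$$
Then $\ell-p^\pm$ is a positive multiple of $\zeta^\pm$, and it is nonzero because $\ell\notin\mathcal P$. Normalizing (10) shows that the bearings agree.

In every case, $p^\pm$ and $u^\pm$ lie on the segments $[p_1,p_2]$ and $[u_1,u_2]$, so $s^\pm\in\mathcal S$. Follow $s^-$ backward and then $s^+$ forward. The attitude turns about $n$ from $R_2$ to $R_1$. The reading traverses one path and then its reverse, which is a contractible loop. ■

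### C. Proof of Lemma 3

(a) Suppose that the listed vectors lie on the line $\mathbb Rn$ at some $(p,u)$. At $v=0$, the attitudes $R$ and $\mathcal R(\pi,n)R$ then give the same reading, so the test fails. Suppose from now on that no such point exists.

Assume first that the suite contains an antenna. States with a common reading then have a common position $p$. Let $V$ be the span of the $r_i$ and the $\ell_i-p$. It is nonzero, since $u-g$ alone always lies on a line. If $\dim V\ge2$, the three attitudes coincide and $\Delta=1$. If $V=\mathbb Rn$, then
$$R_j=\mathcal R(\psi_j,n)R_1,\qquad u_j-g=\mathcal R(\psi_j,n)(u_1-g).$$
The projection of $\mathcal A-g$ onto $n^\perp$ is compact, convex and misses the origin. It therefore lies in an open half-plane bounded by a line through the origin, and the $\psi_j$ can be chosen in an interval of length less than $\pi$. With the corresponding quaternion signs, $q_i^\top q_j=\cos((\psi_i-\psi_j)/2)>0$, so $\Delta>0$.

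Assume next that there is no antenna. Observability of the position requires a landmark $\ell_1$, and (P3) or (P4) holds. Let $V$ be the span of the $r_i$ and the $\ell_i-\ell_1$. For each $\nu\in V$, the vector $R^\top\nu$ is a linear function of the reading. We select two vectors $\zeta_1(w),\zeta_2(w)$ that are never collinear on $\mathcal K$:

- If $\dim V\ge2$, take two independent vectors of $V$.
- If $\dim V=1$, the product structure implies that $\mathcal A-g$ or $\ell_1-\mathcal P$ misses $V$. Take a nonzero vector of $V$ together with $u-g$ or $\ell_1-p$, respectively.
- If $V=\{0\}$, take $u-g$ and $\ell_1-p$.

The reading gives $R^\top\zeta_1$ and $R^\top\zeta_2$ up to positive factors. Hence $f=\mathcal T(R^\top\zeta_1,R^\top\zeta_2)^\top$ is a continuous function of the reading. Its error map $\mathcal T(\zeta_1(w),\zeta_2(w))$ factors through the convex set $\mathcal K$. Thus $f$ is a coarse alignment, and Theorem 1 applies.

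(b) If the aiding measurements determine $R$, then $\Delta=1$ in the test. Otherwise, two states with $R_1\ne R_2$ have the same aiding measurements. By (P1), they have the same position. Set $v=0$ and $u=g$ in both. For this value of $w$, the accelerometer reads zero and $h(w,\cdot)$ is affine in $R$.

Write $R_{1,2}=\mathcal R(\pm\varphi_0,n)\bar R$ with $0<\varphi_0\le\pi/2$. By (1), the difference of the attitudes $\mathcal R(\pm\pi/2,n)\bar R$ is a multiple of $R_1-R_2$. These two attitudes therefore share a reading. They are at angle $\pi$, so the test fails. ■
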